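# Forgetting without Fixpoints in Expressive Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The result of forgetting symbols in an ALC-TBox is in general not expressible in first-order logic, and the known exact remedies use fixpoints or auxiliary symbols. We ask whether a TBox over the remaining symbols, written in a standard first-order description logic, can still have exactly the right ALC-consequences. Such a *surrogate* need not be entailed by the original TBox. We show that with inverse roles, surrogates always exist and can be computed in single exponential time. If only concept names are forgotten, then inverse roles and number restrictions together give surrogates that also preserve the answers to unions of conjunctive queries, for all ABoxes and queries that avoid the forgotten names. Their size is polynomial up to one instance of propositional forgetting. Number restrictions alone suffice only in some cases. We characterize these cases using bisimulations and prove that recognizing them is 2-ExpTime-complete.

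## 1 Introduction

An ontology, or TBox, often uses more predicates than its users need or are allowed to see. One would then like to replace it with a TBox that mentions only a chosen signature $\Sigma$ and has the same consequences over $\Sigma$. Such a TBox is called a *uniform $\Sigma$-interpolant*, or the result of *forgetting* the other predicates. Applications include ontology re-use and predicate hiding; see [Jung et al., 2025] for a survey.

In the description logic ALC, uniform interpolants need not exist [Ghilardi et al., 2006]. Lutz and Wolter [2011] proved that deciding their existence is 2-ExpTime-complete and that their worst-case size is triple exponential. When none exists, they suggest enlarging $\Sigma$ or, if this is unacceptable, adding fixpoint operators. Later algorithms accordingly use fixpoints or auxiliary concept names [Koopmann and Schmidt, 2013], or preserve only consequences of bounded depth [Ludwig and Konev, 2014].

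First-order extensions of ALC appear to be of no use here. The standard example is
$$\mathcal T_1=\{A\sqsubseteq B,\ B\sqsubseteq\exists r.B\},\qquad \Sigma=\{A,r\}.$$
Its $\Sigma$-consequences say that arbitrarily long $r$-paths start at each instance of $A$, and no first-order sentence is equivalent to this. However, Lutz and Wolter define uniform interpolants by asking for *the same ALC-consequences*. Outside ALC, this is a weaker demand than equivalence to the set of those consequences. Indeed, the TBox
$$\mathcal S_1=\{A\sqsubseteq \exists r^-.\forall r^-.\bot,\quad \exists r^-.\forall r^-.\bot\sqsubseteq\exists r.\exists r^-.\forall r^-.\bot\}$$
uses only $\Sigma$ and has exactly the same ALC-consequences over $\Sigma$ as $\mathcal T_1$. We call such a TBox a *surrogate*. It makes additional claims about predecessors, so it is not entailed by $\mathcal T_1$, but no ALC-inclusion over $\Sigma$ reveals the difference.

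This paper determines how far inverse roles and number restrictions go in providing surrogates for ALC-TBoxes. There are three main results.

(i) With inverse roles (ALCI), surrogates exist for every TBox and every signature, and can be computed in single exponential time. They are thus two exponentials smaller than uniform interpolants in the worst case.

(ii) Suppose that only concept names are forgotten. With inverse roles and unqualified number restrictions (ALCNI, a fragment of OWL DL), there are surrogates that also preserve answers to unions of conjunctive queries. They do so in the presence of any ABox and any further ALC-TBox, provided that these and the query avoid the forgotten names. Their size is polynomial apart from one propositional uniform interpolant. Inverse roles alone cannot preserve query answers in general.

(iii) With qualified number restrictions alone (ALCQ), surrogates exist more often than uniform interpolants, but not always. We characterize their existence, show that it is 2-ExpTime-complete to decide, and show that they can require triple exponential size.

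To our knowledge, the question has not been studied before. Work on TBox rewritability goes in the opposite direction and removes constructors, possibly at the price of new symbols [De Giacomo, 1996; Lutz et al., 2011; Konev et al., 2016]. The closest technique is the simulation of propositional variables by formulas with one or no variables [Halpern, 1995; Chagrov and Rybakov, 2003; Rybakov and Shkatov, 2018], from which we take the idea of attaching recognizable gadgets to a model. Those reductions have to preserve only satisfiability. Our gadgets must be invisible to ALC, and their own elements must satisfy all consequences of an arbitrary TBox. For (iii), we build on the extension sets, automata, and lower bounds of Lutz and Wolter [2011].

The appendix contains all proofs not given in the main text.

## 2 Getting Started

ALC-concepts are built from $\top$ and concept names using $\neg$, $\sqcap$, and $\exists r.C$, with the usual abbreviations and semantics. We use three extensions:

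- ALCI adds $\exists r^-.C$.
- ALCQ adds $(\geq n\ r\ C)$ for $n\geq1$.
- ALCNI adds $(\geq n\ r)$ and $(\geq n\ r^-)$ to ALCI.

Restrictions with "$=n$" are abbreviations. A *TBox* is a finite set of inclusions $C\sqsubseteq D$, and $|\mathcal T|$ is its length. Our results hold for both unary and binary coding of numbers.

Throughout, $\mathcal T$ is an ALC-TBox, w.l.o.g. of the form $\{\top\sqsubseteq C_{\mathcal T}\}$, and $\Sigma$ is a set of concept and role names that occur in $\mathcal T$. We write $R$ for the set of role names in $\Sigma$ and $\exists R.C$ for $\bigsqcup_{r\in R}\exists r.C$, and likewise $\exists R^-.C$. A *$\Sigma$-consequence* of a TBox, in whichever language, is an **ALC**-inclusion over $\Sigma$ that it entails.

**Definition 1.** Let $\mathcal L$ be a description logic. An *$\mathcal L$-surrogate* of $\mathcal T$ for $\Sigma$ is an $\mathcal L$-TBox that uses only symbols from $\Sigma$ and has the same $\Sigma$-consequences as $\mathcal T$.

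Equivalently, the same ALC-concepts over $\Sigma$ are satisfiable w.r.t. both TBoxes. The ALC-surrogates are exactly the uniform interpolants.

**Example 2.** Let $\Sigma=\{A,r\}$, let $\mathcal T_1$ be as above, and let
$$\mathcal T_2=\{A\sqsubseteq B,\ B\sqsubseteq\exists r.\top\sqcap\forall r.(B\sqcap\neg A)\}.$$
Neither TBox has a uniform interpolant. A finite path with more than $m$ edges on which $A$ holds just at the start satisfies their $\Sigma$-consequences of role depth at most $m$, but not all their $\Sigma$-consequences.

(i) $\mathcal S_1$ is an ALCI-surrogate of $\mathcal T_1$. It results from substituting $\exists r^-.\forall r^-.\bot$ for $B$, so its models expand to models of $\mathcal T_1$. Conversely, take a model of $\mathcal T_1$. Attach to each element an infinite chain of new predecessors, and to each instance of $B$ one more new predecessor. No new element is in $A$. This gives a model of $\mathcal S_1$ and changes no ALC-concept at the old elements.

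(ii) Substituting $(=1\ r\ \top)$ for $B$ gives an ALCQ-surrogate of $\mathcal T_2$. In a tree-shaped model of $\mathcal T_2$, collapse the subtree at each topmost instance of $B$ to an infinite path, and double the children of all nodes outside $B$. The result is bisimilar to the original, and $B$ coincides in it with $(=1\ r\ \top)$.

**Trees and bisimulations.** We write $\sim$ for $\Sigma$-bisimilarity of pointed interpretations and $\sim^n$ for its restriction to $n$ steps. Both follow edges in the forward direction only. The *label* of an element is the set of concept names from $\Sigma$ that it satisfies. A *tree* is a $\Sigma$-interpretation whose edges form a possibly infinite directed tree of **finite outdegree**, with one role name per edge. Trees are pointed at their root, and we identify a node with the subtree below it.

We use the following standard facts; see [Goranko and Otto, 2007] for background. The relation $\sim^n$ is agreement on all ALC-concepts over $\Sigma$ of role depth at most $n$. It has finitely many classes, each defined by such a concept. Two trees are bisimilar iff they are $n$-bisimilar for all $n$. An ALCQ-concept that is satisfiable w.r.t. an ALCQ-TBox holds at the root of a tree-shaped model of finite outdegree.

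**Types.** Let $\mathsf{cl}$ be the closure of $\{C_{\mathcal T}\}\cup\{\exists r.\top\mid r\in R\}$ under subconcepts and single negation. The *type* of an element is the set of members of $\mathsf{cl}$ that it satisfies. Let $\mathsf{TP}$ be the set of types realized in models of $\mathcal T$, and let $q=|\mathsf{TP}|\leq 2^{O(|\mathcal T|)}$. The set $\mathsf{TP}$ can be computed in exponential time. Write $t\leadsto_r u$ if $C\in u$ implies $\exists r.C\in t$, for all $\exists r.C\in\mathsf{cl}$.

Following Lutz and Wolter, the *extension set* $\mathsf{Ext}(\mathcal I,d)$ consists of the types of those elements of models of $\mathcal T$ that are bisimilar to $(\mathcal I,d)$. We call $(\mathcal I,d)$ *admissible* if this set is non-empty.

Extension sets obey a local rule. For a label $\alpha$ and $Z\subseteq R\times2^{\mathsf{TP}}$, let $\mathsf{step}(\alpha,Z)$ be the set of all $t\in\mathsf{TP}$ such that

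- (S1) the concept names from $\Sigma$ in $t$ are exactly those in $\alpha$;
- (S2) for every $(r,X)\in Z$, there is a $u\in X$ with $t\leadsto_r u$;
- (S3) for every $\exists r.C\in t$ with $r\in R$, there are $(r,X)\in Z$ and $u\in X$ with $t\leadsto_r u$ and $C\in u$.

A *type assignment* for $\mathcal I$ is a map $\lambda:\Delta^{\mathcal I}\to2^{\mathsf{TP}}$ such that every $d$, with label $\alpha$, satisfies
$$\lambda(d)\subseteq\mathsf{step}\big(\alpha,\{(r,\lambda(e))\mid r\in R,\ (d,e)\in r^{\mathcal I}\}\big).\tag{$*$}$$
The next lemma is essentially contained in [Lutz and Wolter, 2011]. We prove it in the form needed here.

**Lemma 3.**

1. *The map $d\mapsto\mathsf{Ext}(\mathcal I,d)$ is the greatest type assignment for $\mathcal I$, and it satisfies $(*)$ with equality.*
2. *For every tree $\mathcal I$, there is an $n$ such that $(\mathcal J,e)\sim^n\mathcal I$ implies $\mathsf{Ext}(\mathcal J,e)\subseteq\mathsf{Ext}(\mathcal I)$. In particular, a tree is admissible if, for every $n$, it is $n$-bisimilar to an admissible pointed interpretation.*

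## 3 Computing Surrogates with Inverse Roles

Example 2(i) relies on the freedom to add predecessors. In general, $\mathcal T$ may forbid predecessors, bound the length of paths, or force each new predecessor to have further successors. Nevertheless, surrogates always exist.

**Theorem 4.** *For every ALC-TBox $\mathcal T$ and $\Sigma\subseteq\mathsf{sig}(\mathcal T)$, an ALCI-surrogate exists and can be computed in time $2^{p(|\mathcal T|)}$, for a fixed polynomial $p$.*

The idea is that a *copy of an existing predecessor* can always be added, and that this copy needs no predecessors of its own. Call an element *deep* if it satisfies
$$\mathsf{Deep}=\exists R^-.\exists R^-.\top .$$
To each deep element $x$, we attach a zigzag that alternates between copies of its parent and copies of $x$. The length of the zigzag encodes the type of $x$. No element of the zigzag is deep, which lets us measure this length. Elements that are not deep need no code, since all elements two steps below them have one.

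Formally, number the types by a bijection $\#:\mathsf{TP}\to\{1,\dots,q\}$. Write $\langle r\rangle C$ for $\exists r^-.\exists r.C$. Let $L_t$ be the conjunction of the concept names from $\Sigma$ in $t$ and the negations of those not in $t$. For $n\geq1$ and $j\in\{0,1\}$, define
$$
\begin{aligned}
G_{r,n}&=\langle r\rangle^n\,\neg\langle r\rangle^{n-1}\,\mathsf{Deep},\\
N^0_t&=\mathsf{Deep}\sqcap\bigsqcup_{r\in R}\big(G_{r,\#t}\sqcap\neg G_{r,\#t+1}\big),\\
N^{j+1}_t&=L_t\ \sqcap\ \mathop{\sqcap}_{r\in R}\Big(\forall r.\bigsqcup_{t\leadsto_r u}N^j_u\Big)\ \sqcap\ \mathop{\sqcap}_{\exists r.C\in t,\ r\in R}\Big(\exists r.\bigsqcup_{t\leadsto_r u,\ C\in u}N^j_u\Big).
\end{aligned}
$$
The surrogate is
$$\mathcal S=\{N^0_t\sqsubseteq N^1_t\mid t\in\mathsf{TP}\}\ \cup\ \Big\{\top\sqsubseteq\bigsqcup_{t\in\mathsf{TP}}N^2_t\Big\}.$$

The running time cannot be made polynomial. For $\Sigma=\emptyset$, evaluating a surrogate decides the satisfiability of $\mathcal T$, which is ExpTime-hard.

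Combined with the known elimination of inverse roles [De Giacomo, 1996], Theorem 4 shows that inverse roles have exactly the power of hidden symbols.

**Corollary 5.** *Let $\Sigma$ be a finite signature. A set of inclusions is the set of $\Sigma$-consequences of an ALC-TBox over some signature iff it is the set of $\Sigma$-consequences of an ALCI-TBox over $\Sigma$.*

## 4 Preserving Query Answers / Surrogate Size

A published ontology is usually combined with data and with further axioms. We now construct surrogates that remain correct under such use. In this section, **$\Sigma$ contains all role names of $\mathcal T$**, and the forgotten symbols are the concept names $B_1,\dots,B_k$.

An *ABox* is a finite set of assertions $C(a)$ and $r(a,b)$, with $C$ an ALC-concept. A *UCQ* is a finite disjunction of Boolean conjunctive queries over concept and role names. It may contain individual names, so entailment of UCQs covers certain answers to non-Boolean queries.

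**Definition 6.** A TBox $\mathcal S$ over $\Sigma$ is a *strong surrogate* of $\mathcal T$ if
$$(\mathcal T\cup\mathcal T',\mathcal A)\models\varphi\quad\text{iff}\quad(\mathcal S\cup\mathcal T',\mathcal A)\models\varphi$$
for all ALC-TBoxes $\mathcal T'$, ABoxes $\mathcal A$, and ALC-inclusions or UCQs $\varphi$ in which no $B_i$ occurs.

Let $C^0_{\mathcal T}$ result from $C_{\mathcal T}$ by replacing each outermost existential restriction with $\bot$. Let $P$ be any Boolean concept over $\Sigma$ that is equivalent to the quantified Boolean formula $\exists B_1\cdots\exists B_k\,C^0_{\mathcal T}$. Such a $P$ can be computed in exponential time.

**Theorem 7.** *If only concept names are forgotten, then $\mathcal T$ has a strong ALCNI-surrogate of size $p(|\mathcal T|)+|P|$, for a fixed polynomial $p$. It can be computed from $\mathcal T$, $\Sigma$, and $P$ in polynomial time.*

If $\mathcal T\models\top\sqsubseteq\exists R.\top$, then we can take $P=\bot$, and the surrogate has polynomial size. If $\mathcal T$ contains no role names, then every surrogate is a Boolean TBox equivalent to $\{\top\sqsubseteq P\}$. Hence strong ALCNI-surrogates have polynomial size in general iff propositional uniform interpolants do.

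The construction substitutes for each $B_i$ a concept $D_i$ that depends only on $i$, $k$, and $R$. The number of predecessors of an element serves as a *tag* $(c,i)$, where $c\in\mathbb Z_3$ is its *channel* and $0\leq i\leq2k$. An element on channel $c$ reads off that it belongs to $B_i$ from a sibling with tag $(c+1,i)$. Having three channels prevents information from flowing back to that sibling. An element can also read off $B_i$ from a successor whose tag has second component $k+i$.

Let $M=6k+4$, and fix a bijection $\nu:\mathbb Z_3\times\{0,\dots,2k\}\to\{2,\dots,M\}$ with $\nu(0,0)=M$. Put $\mathsf{Tag}_{r,0,0}=(\geq M\ r^-)$, and $\mathsf{Tag}_{r,c,i}=(=\nu(c,i)\ r^-)$ for all other pairs $(c,i)$. Define
$$
\begin{aligned}
\mathsf{Ch}_{r,c}&=\bigsqcup_{0\leq i\leq2k}\mathsf{Tag}_{r,c,i},\qquad\qquad \mathsf{Iso}=\neg\exists R.\top\sqcap\neg\exists R^-.\top,\\
D_i&=\bigsqcup_{r\in R,\ c\in\mathbb Z_3}\Big(\big(\mathsf{Ch}_{r,c}\sqcap\exists r^-.\exists r.\mathsf{Tag}_{r,c+1,i}\big)\sqcup\exists r.\mathsf{Tag}_{r,c,k+i}\Big).
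\end{aligned}
$$

**Lemma 8.** *Every interpretation $\mathcal J$ is a substructure of an interpretation $\mathcal I$ such that*

1. *some map $h:\Delta^{\mathcal I}\to\Delta^{\mathcal J}$ is the identity on $\Delta^{\mathcal J}$ and a bisimulation for all concept and role names;*
2. *for $1\leq i\leq k$, the concepts $B_i$ and $D_i$ agree on all elements of $\mathcal I$ outside $\mathsf{Iso}^{\mathcal I}$.*

*Proof of Theorem 7.* Let
$$\mathcal S=\{\neg\mathsf{Iso}\sqsubseteq C_{\mathcal T}[D_1/B_1,\dots,D_k/B_k],\quad \mathsf{Iso}\sqsubseteq P\}.$$
Every model of $\mathcal S$ becomes a model of $\mathcal T$ by reinterpreting the $B_i$. Outside $\mathsf{Iso}$, a set closed under $R$-successors, interpret $B_i$ as $D_i$. On $\mathsf{Iso}$, use truth values that witness $P$. Thus a countermodel to $\varphi$ for $(\mathcal S\cup\mathcal T',\mathcal A)$ yields one for $(\mathcal T\cup\mathcal T',\mathcal A)$.

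Conversely, let $\mathcal J$ be a model of $(\mathcal T\cup\mathcal T',\mathcal A)$ that falsifies $\varphi$, and apply Lemma 8. By Point 1, $\mathcal I$ is a model of the same knowledge base. It falsifies $\varphi$: for inclusions because $h$ is a bisimulation, and for UCQs because $h$ is then also a homomorphism that fixes the individuals. By Point 2, $\mathcal I$ satisfies the first inclusion of $\mathcal S$. Its elements in $\mathsf{Iso}$ satisfy $C^0_{\mathcal T}$ and hence $P$. ∎

Counting cannot be dropped from Theorem 7, whatever size is allowed.

**Theorem 9.** *There is an ALC-TBox such that forgetting three of its concept names admits no strong ALCI-surrogate.*

Inverse roles cannot be dropped either, as Example 12 will show.

## 5 Characterizing Existence of ALCQ-Surrogates

In ALCQ, hidden information can only be stored by duplicating successors. But a TBox counts only up to a fixed threshold and looks only to a fixed depth. An ALC-concept can defeat it by demanding many successors that differ only beyond that depth. This attack fails where $\mathcal T$ leaves no room for variation, as on the infinite paths in Example 2(ii). The following notions locate these places.

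**Definition 10.** A type $t$ is *categorical* if all trees $\mathcal I$ with $t\in\mathsf{Ext}(\mathcal I)$ are bisimilar. A tree is *rigid* if its extension set contains a categorical type. It is *$m$-loose* if none of its nodes of depth at most $m$ is rigid.

A *context* $\mathcal K$ is a tree with a distinguished leaf, the *hole*, and $\mathcal K[\mathcal I]$ results from replacing the hole with $\mathcal I$. Trees $\mathcal I_1,\mathcal I_2$ are *interchangeable* if, for all contexts $\mathcal K$, the tree $\mathcal K[\mathcal I_1]$ is admissible iff $\mathcal K[\mathcal I_2]$ is.

Interchangeability is the usual syntactic congruence of the language of admissible trees.

**Theorem 11.** *An ALC-TBox $\mathcal T$ has an ALCQ-surrogate for $\Sigma$ iff the following holds for some $m\geq0$:*

$(E_m)$ *any two admissible $m$-loose trees that are $m$-bisimilar are interchangeable.*

The characterization of uniform interpolants by Lutz and Wolter also concerns trees that agree up to depth $m$. The new ingredient is looseness. Near a rigid node, multiplicities can store any bounded amount of information. Far from all rigid nodes, the attack described above makes counting useless.

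**Example 12.** For $\mathcal T_1$ and $\Sigma=\{A,r\}$, no type that contains $\exists r.\top$ is categorical. Indeed, an element of such a type can be given, as a further successor, a finite path of any length on which $A$ and $B$ are false. Hence only leaves are rigid.

The unlabeled infinite path and the unlabeled path with $m+1$ edges are therefore $m$-loose. They are also admissible and $m$-bisimilar. They are not interchangeable, since only the first can be the sole successor of an instance of $A$. So $\mathcal T_1$ has no ALCQ-surrogate.

## 6 Complexity / Size Lower Bound

Theorem 11 leads to a decision procedure. Both rigidity and interchangeability depend only on extension sets. The pairs of extension sets of admissible, $m$-loose, $m$-bisimilar trees form a sequence that decreases with $m$, and its limit can be computed in double exponential time.

**Theorem 13.** *Given an ALC-TBox $\mathcal T$ and $\Sigma\subseteq\mathsf{sig}(\mathcal T)$, deciding the existence of an ALCQ-surrogate is 2-ExpTime-complete.*

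For hardness, we remove all categorical types. With a fresh role name $s$ and a fresh concept name $F$, put
$$\mathcal T^+=\{\top\sqsubseteq C_{\mathcal T}\sqcap\exists s.(F\sqcup\neg F)\},\qquad\Sigma^+=\Sigma\cup\{s,F\}.$$

**Lemma 14.** *If $\mathcal T$ has a uniform $\Sigma$-interpolant, then $\mathcal T^+$ has a uniform $\Sigma^+$-interpolant. Conversely, if $\mathcal S$ is an ALCQ-surrogate of $\mathcal T^+$ for $\Sigma^+$, then $\mathcal T$ has a uniform $\Sigma$-interpolant of size $O(|\mathcal S|)$.*

Hardness in Theorem 13 follows, since the existence of uniform interpolants in ALC is 2-ExpTime-hard [Lutz and Wolter, 2011].

The same paper gives TBoxes of size $O(n^2)$ whose uniform interpolants for a fixed signature exist but, when written as $\{\top\sqsubseteq C\}$, have size at least $2^{2^n\cdot2^{2^n}-2}$. Applying Lemma 14 and Theorem 4 to them yields the following gap.

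**Theorem 15.** *There are a signature and ALC-TBoxes of size $O(n^2)$ that have ALCQ-surrogates for it, but only of size at least $2^{2^{2^n}}$ for large $n$. The same TBoxes have ALCI-surrogates of size $2^{p(n)}$, for a polynomial $p$.*

## 7 Conclusions

If the purpose of forgetting in an ALC-TBox is to preserve ALC-consequences, then neither fixpoints nor auxiliary symbols are needed. Inverse roles suffice, and they also avoid the triple exponential blowup. When only concept names are forgotten, adding number restrictions preserves query answers as well. The price is that a surrogate has unintended consequences in the larger language. It should therefore not be combined with axioms that themselves use inverse roles or counting.

We have not established a matching upper bound on the size of ALCQ-surrogates. We also leave open whether the size bound of Theorem 7 can be achieved in ALCI when only $\Sigma$-consequences have to be preserved.

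## References

[Chagrov and Rybakov, 2003] A. Chagrov and M. Rybakov. How many variables does one need to prove PSPACE-hardness of modal logics? *Advances in Modal Logic* 4, 2003.

[De Giacomo, 1996] G. De Giacomo. Eliminating "converse" from Converse PDL. *J. Logic, Language and Information* 5, 1996.

[Ghilardi et al., 2006] S. Ghilardi, C. Lutz, and F. Wolter. Did I damage my ontology? A case for conservative extensions in description logics. *KR*, 2006.

[Goranko and Otto, 2007] V. Goranko and M. Otto. Model theory of modal logic. *Handbook of Modal Logic*, 2007.

[Halpern, 1995] J. Halpern. The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. *Artificial Intelligence* 75, 1995.

[Janin and Walukiewicz, 1996] D. Janin and I. Walukiewicz. On the expressive completeness of the propositional mu-calculus with respect to monadic second order logic. *CONCUR*, 1996.

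[Jung et al., 2025] J. C. Jung, P. Koopmann, and M. Knorr. Interpolation in knowledge representation. arXiv:2512.08833, 2025.

[Konev et al., 2016] B. Konev, C. Lutz, F. Wolter, and M. Zakharyaschev. Conservative rewritability of description logic TBoxes. *IJCAI*, 2016.

[Koopmann and Schmidt, 2013] P. Koopmann and R. Schmidt. Uniform interpolation of ALC-ontologies using fixpoints. *FroCoS*, 2013.

[Kozen, 1988] D. Kozen. A finite model theorem for the propositional μ-calculus. *Studia Logica* 47, 1988.

[Ludwig and Konev, 2014] M. Ludwig and B. Konev. Practical uniform interpolation and forgetting for ALC TBoxes with applications to logical difference. *KR*, 2014.

[Lutz and Wolter, 2011] C. Lutz and F. Wolter. Foundations for uniform interpolation and forgetting in expressive description logics. *IJCAI*, 2011. Long version: arXiv:1104.2825.

[Lutz et al., 2011] C. Lutz, R. Piro, and F. Wolter. Description logic TBoxes: model-theoretic characterizations and rewritability. *IJCAI*, 2011.

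[Rybakov and Shkatov, 2018] M. Rybakov and D. Shkatov. Complexity and expressivity of propositional dynamic logics with finitely many variables. *Logic J. IGPL* 26, 2018.

[Wilke, 2001] T. Wilke. Alternating tree automata, parity games, and modal μ-calculus. *Bull. Belgian Math. Soc.* 8, 2001.

## A Proofs for Section 2

**Proof of Lemma 3.** *Point 1.* The conditions on bisimulations directly imply that $\mathsf{Ext}$ is a type assignment. Let $\lambda$ be any type assignment for $\mathcal I$; we may assume $\mathsf{TP}\neq\emptyset$. Fix a model of $\mathcal T$ that has an element $x_t$ of each type $t\in\mathsf{TP}$. Extend it with new elements $(d,t)$ for all $t\in\lambda(d)$, as follows:

- $(d,t)$ satisfies the concept names in $t$;
- for $r\in R$, its $r$-successors are the elements $(e,u)$ with $(d,e)\in r^{\mathcal I}$ and $t\leadsto_r u$;
- for $r\notin R$, its $r$-successors are those of $x_t$.

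By induction on $C\in\mathsf{cl}$, the element $(d,t)$ satisfies $C$ iff $C\in t$. For $C=\exists r.D$ with $r\in R$, one direction is (S3) and the other is the definition of $\leadsto_r$. We thus have a model of $\mathcal T$. By (S1) and (S2), relating $d$ to $(d,t)$ is a $\Sigma$-bisimulation. Hence $\lambda(d)\subseteq\mathsf{Ext}(\mathcal I,d)$. The right-hand side of $(*)$ is monotone in $\lambda$, so the greatest type assignment satisfies $(*)$ with equality.

*Point 2.* Let $\lambda(d)$ consist of all $t$ such that, for every $n$, the node $d$ is $n$-bisimilar to an element of type $t$ in a model of $\mathcal T$. We show that $\lambda$ is a type assignment. Let $t\in\lambda(d)$. Condition (S1) is clear.

For (S2), let $e$ be an $r$-child of $d$. For each $n$, it is $n$-bisimilar to an element of a model of $\mathcal T$ whose type $u$ satisfies $t\leadsto_r u$. One $u$ works for infinitely many $n$, and so $u\in\lambda(e)$. Condition (S3) follows in the same way, as there are only finitely many pairs of a child and a type.

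By Point 1, every type outside $\mathsf{Ext}(\mathcal I)$ is excluded from $\lambda$ at the root by some $n$. Take the maximum of these numbers. ∎

## B Proofs for Section 3

**Proof of Theorem 4.** The size of $N^0_t$ is polynomial in $q$ and $|\mathcal T|$, and each of the two further levels multiplies it by such a polynomial. This gives the time bound.

Let $\mathcal M$ be a model of $\mathcal S$, and put
$$\lambda(d)=\{t\mid d\in(N^0_t\sqcup N^1_t\sqcup N^2_t)^{\mathcal M}\}.$$
If $t\in\lambda(d)$, then $d$ satisfies $N^1_t$ or $N^2_t$, because $N^0_t\sqsubseteq N^1_t$ is in $\mathcal S$. Hence $\lambda$ is a type assignment. It is non-empty everywhere by the last inclusion of $\mathcal S$. By Lemma 3, all elements of $\mathcal M$ are admissible. So every ALC-concept over $\Sigma$ that is satisfiable w.r.t. $\mathcal S$ is satisfiable w.r.t. $\mathcal T$.

Conversely, let such a concept hold at the root of a tree-shaped model of $\mathcal T$ of finite outdegree. Let $\mathcal J$ be the $\Sigma$-reduct of the part reachable along $R$, and let $\tau(d)$ be the type of $d$ in the original model. Then $d\mapsto\{\tau(d)\}$ is a type assignment for $\mathcal J$.

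We extend $\mathcal J$ to an interpretation $\mathcal I$. For each node $x$ of depth at least 2, with parent $p$ and $(p,x)\in r^{\mathcal J}$, and for $1\leq j\leq\#\tau(x)$, add a copy $p^{x,j}$ of $p$ and a copy $y^{x,j}$ of every child $y$ of $p$, including $x$. Copies inherit their labels. Writing $x^{x,0}=x$, add

- an $s$-edge from $p^{x,j}$ to $y^{x,j}$ whenever $(p,y)\in s^{\mathcal J}$;
- an $r$-edge from $p^{x,j}$ to $x^{x,j-1}$;
- an $s$-edge from $y^{x,j}$ to $z$ whenever $(y,z)\in s^{\mathcal J}$.

The map $h$ that fixes $\mathcal J$ and sends copies to their originals is a $\Sigma$-bisimulation. So the given concept still holds at the root, and $z\mapsto\{\tau(h(z))\}$ is a type assignment for $\mathcal I$.

The deep elements of $\mathcal I$ are exactly the nodes of $\mathcal J$ of depth at least 2. Indeed, nodes of smaller depth receive no new predecessors, the elements $p^{x,j}$ have no predecessors, and they are the only predecessors of the elements $y^{x,j}$.

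**Claim.** A deep element $x$ satisfies $N^0_t$ iff $t=\tau(x)$.

Call two elements *$s$-siblings* if they have a common $s$-predecessor. This relation is symmetric, and it is reflexive on elements that have an $s$-predecessor. Hence $x$ satisfies $G_{s,n}$ iff some $s$-sibling walk of length $n$ from $x$ ends at $s$-sibling distance at least $n$ from the set of deep elements. Each step of such a walk must increase this distance by one.

Let $p$ be the parent of $x$ in $\mathcal J$, via the role $r$. Apart from $p^{x,1}$, all predecessors of $x$ have only deep successors. So the walk must have $s=r$, and its first step leads to some $y^{x,1}$. For an $r$-child $y$ of $p$, the $r$-siblings of $y^{x,j}$ are:

- the element $x^{x,j-1}$;
- the elements $z^{x,j}$ for $r$-children $z$ of $p$;
- if $y=x$ and $j<\#\tau(x)$, also the elements $z^{x,j+1}$ for these $z$.

Thus the walk stays among the copies made for $x$, and $y^{x,j}$ has distance exactly $j$ from the deep elements. It follows that $x$ satisfies $G_{s,n}$ iff $s=r$ and $n\leq\#\tau(x)$. This proves the claim.

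An element $z$ that has a predecessor has only deep successors, so by the claim it satisfies $N^1_{\tau(h(z))}$. Consequently, every element $z$ satisfies $N^2_{\tau(h(z))}$. Together with the claim, this gives $\mathcal I\models\mathcal S$. ∎

**Proof of Corollary 5.** One direction is Theorem 4, after adding tautologies so that all of $\Sigma$ occurs in the TBox.

For the other, let $\mathcal S$ be an ALCI-TBox over $\Sigma$. Write $C'$ for the result of replacing each $r^-$ in $C$ with a fresh role name $\bar r$. Let $\mathcal S'$ consist of the translated inclusions of $\mathcal S$ together with
$$C'\sqsubseteq\forall r.\exists\bar r.C'\quad\text{and}\quad C'\sqsubseteq\forall\bar r.\exists r.C',$$
for all $r\in R$ and subconcepts $C$ of $\mathcal S$. Models of $\mathcal S$ expand to models of $\mathcal S'$ by interpreting $\bar r$ as $r^-$.

Given a tree-shaped model of $\mathcal S'$, add the converse of $\bar r$ to $r$, for each $r\in R$. By induction and the added inclusions, each subconcept $C$ now has the former extension of $C'$. We thus obtain a model of $\mathcal S$. The new edges start at $\bar r$-children, so the part reachable from the root along $R$ is unchanged. ∎

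## C Proofs for Section 4

**Proof of Lemma 8.** We construct $\mathcal I$ and $h$ together. Besides the *old* elements of $\mathcal J$, there will be new *tagged* elements and new *sources*.

To give an element $z$ a *brood* with channel $c$ and index set $L$ means the following. For all $r\in R$, all $(h(z),y)\in r^{\mathcal J}$, and all $i\in L$, add a new $r$-successor of $z$ with $h$-value $y$ and tag $(c,i)$. For $d\in\Delta^{\mathcal J}$, put
$$L(d)=\{0\}\cup\{k+i\mid d\in B_i^{\mathcal J}\}.$$
Old elements are considered to have tag $(0,0)$. Apply each of the following rules once to every element to which it applies, including those created along the way.

1. An old or tagged element $z$ gets a brood with channel $0$ and index set $L(h(z))$.
2. For each $r\in R$ for which an old element $x$ has an $r$-predecessor in $\mathcal J$, choose one, say $p$. Give $x$ as new $r$-predecessors $M$ sources with $h$-value $p$.
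3. If $x$ was created as an $r$-successor of $z$ with tag $(c,i)$, give it as new $r$-predecessors $\nu(c,i)-1$ sources with $h$-value $h(z)$.
4. A source $z$ created for an element $x$ of channel $c$ gets a brood with channel $c+1$ and index set $L(h(z))\cup\{i\mid h(x)\in B_i^{\mathcal J}\}$.

Interpret all concept names by taking preimages under $h$. For role names $s\notin R$, give each new $x$ the $s$-successors that $h(x)$ has in $\mathcal J$. Then $h$ maps edges to edges, and every element has a brood with a non-empty index set. Point 1 follows.

By Rules 2 and 3, an element that has an $r$-predecessor, $r\in R$, satisfies $\mathsf{Tag}_{r,c,i}$ iff its tag is $(c,i)$. An element with no $r$-predecessor satisfies none of these concepts.

For Point 2, first let $x\notin\mathsf{Iso}^{\mathcal I}$ and $h(x)\in B_i^{\mathcal J}$. If $x$ has an $R$-successor, then so does $h(x)$, and the brood of $x$ contains an element with index $k+i$. Otherwise $x$ has an $r$-predecessor for some $r\in R$, and so a source was created as an $r$-predecessor for it. If $c$ is the channel of $x$, then Rule 4 gives this source an $r$-successor with tag $(c+1,i)$. In both cases, $x\in D_i^{\mathcal I}$.

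Now let $x\in D_i^{\mathcal I}$. There are two cases.

- $x$ has an $r$-successor $y$ with index $k+i$. Then $y$ belongs to the brood of some $z$ with $h(z)\in B_i^{\mathcal J}$. All predecessors of $y$ have $h$-value $h(z)$, so $h(x)\in B_i^{\mathcal J}$.
- $x$ has channel $c$ and shares an $r$-predecessor $z$ with an element $y$ of tag $(c+1,i)$. All $R$-successors of old and tagged elements have channel $0$, so $z$ is a source. Suppose that it was created for $x_0$, of channel $c_0$. All its other $R$-successors have channel $c_0+1$. In $\mathbb Z_3$, the inclusion $\{c,c+1\}\subseteq\{c_0,c_0+1\}$ forces $c=c_0$. Hence $x=x_0$ and $y$ is in the brood of $z$. Since $1\leq i\leq k$, Rule 4 gives $h(x)\in B_i^{\mathcal J}$. ∎

**Proof of Theorem 9.** Let $\Sigma=\{A_1,A_2,A_3,r\}$, and let $\mathcal T$ consist of
$$\top\sqsubseteq B_1\sqcup B_2\sqcup B_3,\qquad A_i\sqsubseteq B_i,\qquad B_i\sqcap\exists r.B_i\sqsubseteq\bot\qquad(1\leq i\leq3).$$
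Suppose that $\mathcal S$ is a strong ALCI-surrogate of role depth $n$, and put $\ell=n+2$.

The ABox $\mathcal A$ has *layers* $\{a_{j,1},a_{j,2},a_{j,3}\}$ for $0\leq j\leq\ell$. It contains $A_i(a_{0,i})$ for each $i$. For $j<\ell$ and $i\neq i'$, it has an $r$-edge between $a_{j,i}$ and $a_{j+1,i'}$, directed from the even to the odd layer. By induction on $j$, every model of $(\mathcal T,\mathcal A)$ satisfies $B_i(a_{j,i})$. With this coloring, $\mathcal A$ itself is such a model.

Let the UCQ $\varphi$ say that there is a directed $r$-path of length 2, or that an instance of some $A_i$ lies within undirected distance $n$ of the last two layers. It is false in the model just described. So it is false in some model $\mathcal I$ of $(\mathcal S,\mathcal A)$.

In $\mathcal I$, every element within distance $n$ of the last two layers has an empty label. It is of one of two kinds: it has successors but no predecessors, or predecessors but no successors. By induction on $j\leq n$, elements of the same kind within distance $n-j$ agree on all ALCI-concepts over $\Sigma$ of role depth at most $j$. Hence, in each of the last two layers, the three individuals agree on all subconcepts of $\mathcal S$.

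Add to $\mathcal A$ and to $\mathcal I$ an edge between $a_{\ell-1,1}$ and $a_{\ell,1}$, directed from the even to the odd layer. Each endpoint already has a neighbor in that direction that agrees with its new neighbor. So no subconcept of $\mathcal S$ changes its extension. Thus $\mathcal S$ and the enlarged ABox have a model without directed paths of length 2. But the enlarged ABox is inconsistent with $\mathcal T$, and so with $\mathcal T$ it entails that such a path exists. This is a contradiction. ∎

## D Proofs for Section 5

We begin with five observations.

**(O1)** By Lemma 3, subtrees of admissible trees are admissible. Moreover, $\mathsf{Ext}(\mathcal I)\subseteq\mathsf{Ext}(\mathcal I')$ implies $\mathsf{Ext}(\mathcal K[\mathcal I])\subseteq\mathsf{Ext}(\mathcal K[\mathcal I'])$. Hence trees with equal extension sets, and in particular bisimilar trees, are interchangeable. So interchangeability has finitely many classes.

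**(O2)** Replacing a subtree with an interchangeable one preserves the class of a tree. It follows that two trees with the same root label are interchangeable if, for all $r$, every $r$-child of either root is interchangeable with an $r$-child of the other. To see this, duplicate children until they correspond bijectively, and replace them one at a time.

**(O3)** Let $t\in\mathsf{Ext}(\mathcal I)$, and let $g$ be an $r$-child of the root. Call $u\in\mathsf{Ext}(g)$ *relevant* if $t\leadsto_r u$. By (S2), there is a relevant type. Suppose that we replace $g$, for each relevant $u$, with a finite non-empty family of $r$-children whose extension sets contain $u$. Then $t$ remains in the extension set of the root, by (S1)–(S3).

**(O4)** An admissible leaf is rigid, since its types fix its label and contain no $\exists r.\top$ with $r\in R$.

Let $\mathcal C$ be the $\Sigma$-interpretation with domain $\mathsf{TP}$, edge relations $\leadsto_r$, and labels as in (S1). Then $t\mapsto\{t\}$ is a type assignment for $\mathcal C$. So every rigid tree is bisimilar to the unraveling of some $(\mathcal C,t)$. Up to bisimilarity, there are thus at most $q$ rigid trees, and the root of each has at most $q$ children per role.

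**(O5)** An ALCQ-TBox $\mathcal S$ over $\Sigma$ is a surrogate iff

- (a) every tree that is a model of $\mathcal S$ is admissible, and
- (b) for every $n$, every admissible tree is $n$-bisimilar to a tree that is a model of $\mathcal S$.

"If" follows from the tree model property. "Only if" follows by applying it to the concepts that define $\sim^n$-classes, using Lemma 3(2) for (a).

The first lemma says that loose trees can be varied without enlarging their extension sets.

**Lemma 16.** *There is an $m_0$ such that, for every $m_0$-loose tree $\mathcal I$ and $t\in\mathsf{Ext}(\mathcal I)$, there are infinitely many pairwise non-bisimilar trees $\mathcal I'$ with $t\in\mathsf{Ext}(\mathcal I')\subseteq\mathsf{Ext}(\mathcal I)$.*

*Proof.* We first consider trees with no rigid nodes at all.

**Claim.** If $\mathcal I$ has no rigid node and $t\in\mathsf{Ext}(\mathcal I)$, then for each $n$ there is a tree $\mathcal I_n$ with $t\in\mathsf{Ext}(\mathcal I_n)$, $\mathcal I_n\sim^n\mathcal I$, and $\mathcal I_n\not\sim\mathcal I$.

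For $n=0$, this holds because $t$ is not categorical and determines the root label. For $n+1$, the root has an $r$-child $f$ for some $r$, by (O4). Apply (O3) to every $r$-child $g\sim f$. For each relevant $u$, use the tree that the induction hypothesis gives for $g$, $u$, and $n$. The result is $(n+1)$-bisimilar to $\mathcal I$, but its root has no $r$-child bisimilar to $f$. This proves the claim.

Let $V(t,X)$ be the set of bisimulation classes of trees $\mathcal I'$ with $t\in\mathsf{Ext}(\mathcal I')\subseteq X$. Suppose that one of these trees, $\mathcal I$, has no rigid node. By Lemma 3(2), the class of $\mathcal I_n$ is in $V(t,X)$ for all large $n$. No class contains $\mathcal I_n$ for infinitely many $n$, since its members would then be bisimilar to $\mathcal I$. So $V(t,X)$ is infinite.

Hence all trees represented in a finite $V(t,X)$ have a rigid node. There are finitely many pairs $(t,X)$, and the least depth of a rigid node is invariant under bisimulation. So some $m_0$ bounds this depth across all finite sets $V(t,X)$. If $\mathcal I$ is $m_0$-loose, then $V(t,\mathsf{Ext}(\mathcal I))$ must be infinite. ∎

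Multiplying successors is a standard way to neutralize counting; see, e.g., [Janin and Walukiewicz, 1996]. Here the copies have to be pairwise non-bisimilar, since a model of the surrogate could otherwise merge them.

Fix $N\geq1$. Every tree is *$0$-saturated*. A tree is *$(j+1)$-saturated* if every $r$-child of its root, for every $r$, is $j$-saturated and is $j$-bisimilar to at least $N$ pairwise non-bisimilar $r$-children of the root. Let $C^\flat$ result from $C$ by replacing each $(\geq n\ r\ D)$ with $\exists r.D^\flat$.

**Lemma 17.**

1. *At the root of a $j$-saturated tree, $C$ and $C^\flat$ agree, for all ALCQ-concepts $C$ over $\Sigma$ with role depth at most $j$ and numbers at most $N$.*
2. *If $\mathcal I$ is $j$-saturated, then for some $n$, so is every tree that is $n$-bisimilar to $\mathcal I$.*
3. *If $\mathcal I$ is $(j+m_0)$-loose and $t\in\mathsf{Ext}(\mathcal I)$, then there are infinitely many pairwise non-bisimilar $j$-saturated trees $\mathcal I'\sim^j\mathcal I$ with $t\in\mathsf{Ext}(\mathcal I')\subseteq\mathsf{Ext}(\mathcal I)$.*

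*Proof.* All three points are proved by induction on $j$. The case $j=0$ is trivial for Points 1 and 2, and it is Lemma 16 for Point 3. We give the steps from $j$ to $j+1$.

*Point 1.* Consider $(\geq n\ r\ D)$. At the children, $D$ agrees with $D^\flat$. If one $r$-child satisfies $D^\flat$, then at least $N$ of them do.

*Point 2.* Choose $n\geq j$ that works for all children of the root and such that non-bisimilar children are not $n$-bisimilar. Let $\mathcal M\sim^{n+1}\mathcal I$. An $r$-child $g$ of the root of $\mathcal M$ is $n$-bisimilar to an $r$-child $f$ of the root of $\mathcal I$, and so it is $j$-saturated. The $N$ witnesses for $f$ have $n$-bisimilar partners in $\mathcal M$. These are pairwise non-bisimilar and $j$-bisimilar to $g$.

*Point 3.* Apply (O3) to every child $g$ of the root. For each relevant $u$, use $N$ pairwise non-bisimilar trees that the induction hypothesis gives for $g$ and $u$. The result $\mathcal I'$ is $(j+1)$-saturated and $(j+1)$-bisimilar to $\mathcal I$, and $t\in\mathsf{Ext}(\mathcal I')$.

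Each $g$ has been replaced with a non-empty family of trees whose extension sets are contained in $\mathsf{Ext}(g)$. So any type that satisfies (S1)–(S3) at the root of $\mathcal I'$ does so at the root of $\mathcal I$. Hence $\mathsf{Ext}(\mathcal I')\subseteq\mathsf{Ext}(\mathcal I)$.

Finally, the root has a child by (O4), and its replacements can be drawn from infinitely many bisimulation classes. Each $\mathcal I'$ uses only finitely many of them, so we obtain infinitely many pairwise non-bisimilar trees $\mathcal I'$. ∎

**Proof of Theorem 11, "only if".** Let $\mathcal S$ be an ALCQ-surrogate with role depth at most $k$ and numbers at most $N$. Put $m=k+m_0$. Let $\mathcal I_1\sim^m\mathcal I_2$ be admissible and $m$-loose. Let $\mathcal K$ be a context, with its hole at depth $\ell$, such that $\mathcal K[\mathcal I_1]$ is admissible. By symmetry, it suffices to show that $\mathcal K[\mathcal I_2]$ is admissible.

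Call the subtrees of $\mathcal K$ at depth $\ell$, other than the hole, *side trees*. There are finitely many. By Lemma 17(3), we can choose $k$-saturated trees

- $\mathcal L\sim^k\mathcal I_2$ with $\emptyset\neq\mathsf{Ext}(\mathcal L)\subseteq\mathsf{Ext}(\mathcal I_2)$;
- $\mathcal L_u\sim^k\mathcal I_1$ with $u\in\mathsf{Ext}(\mathcal L_u)$, for each $u\in\mathsf{Ext}(\mathcal I_1)$, none of them bisimilar to a side tree.

We claim that there are an admissible tree $\mathcal H$ and a set $D$ of its nodes of depth $\ell$ such that

- the subtrees at $D$ are among the $\mathcal L_u$;
- all other subtrees at depth $\ell$ are side trees;
- replacing all subtrees at $D$ with $\mathcal L$ yields a tree $\mathcal H^*\sim\mathcal K[\mathcal L]$.

By induction on $\ell$, we construct for each $t\in\mathsf{Ext}(\mathcal K[\mathcal I_1])$ such a tree with $t$ in its extension set. For $\ell=0$, take $\mathcal L_t$. Otherwise, apply (O3) to the child of the root on the path to the hole, using the trees from the induction hypothesis.

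Now let $n\geq k$ be so large that all trees $n$-bisimilar to $\mathcal L$ or to some $\mathcal L_u$ are $k$-saturated, and no $\mathcal L_u$ is $n$-bisimilar to a side tree. By (O5), there are trees $\mathcal M\sim^{\ell+n}\mathcal H$ and $\mathcal M'\sim^n\mathcal L$ that are models of $\mathcal S$. Obtain $\mathcal M^*$ from $\mathcal M$ by putting a copy of $\mathcal M'$ in place of every subtree at depth $\ell$ that is $n$-bisimilar to some $\mathcal L_u$.

The removed subtrees and $\mathcal M'$ are $k$-saturated and $k$-bisimilar. By Lemma 17(1), their roots agree on all subconcepts of $\mathcal S$. Hence $\mathcal M^*$ is a model of $\mathcal S$, and so it is admissible.

If nodes of depth $\ell$ in $\mathcal M$ and $\mathcal H$ are $n$-bisimilar, then either both are replaced or neither is. So they remain $n$-bisimilar. Working upwards to the roots, we get
$$\mathcal M^*\sim^{\ell+n}\mathcal H^*\sim\mathcal K[\mathcal L].$$
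As $n$ can be arbitrarily large, $\mathcal K[\mathcal L]$ is admissible by Lemma 3(2). By (O1), so is $\mathcal K[\mathcal I_2]$. ∎

**Proof of Theorem 11, "if".** Assume $(E_m)$. We may assume that $\mathcal T$ is satisfiable, since otherwise $\{\top\sqsubseteq\bot\}$ is a surrogate. A *message* is a tuple $(\kappa_0,\dots,\kappa_j)$ of interchangeability classes with $j\leq m$. Choose $L$ and an injection $\mu$ from the messages into $\{q,\dots,L-1\}$.

For each admissible tree $\mathcal I$, we build a tree $\hat{\mathcal I}$ from the root downwards. Every node $x$ is a copy of a node of $\mathcal I$, and its children are copies of children of that node. The message $w$ of $x$ lists the classes of the originals of $x$, of its parent, and so on, for $m$ steps or until the root is reached. For each $r\in R$, choose the $r$-children of $x$ as follows.

- If the original of $x$ is rigid and has $r$-children, take exactly $\mu(w)$ copies of these in total, covering all their bisimulation classes.
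- If the original of $x$ is not rigid, take $L$ copies of each non-rigid $r$-child. If it has rigid $r$-children, also take exactly $L+\mu(w)$ copies of these in total, covering all their bisimulation classes.

This is possible by (O4). Every node of $\hat{\mathcal I}$ is bisimilar to its original.

By (O4), non-rigid nodes have children. So the concept $\mathsf{Rig}=\mathop{\sqcap}_{r\in R}\neg(\geq L\ r\ \top)$ defines the rigid nodes in every $\hat{\mathcal I}$. Call a node a *messenger* if it is rigid and not a leaf, or if it is non-rigid and has a rigid child. The messengers with message $w$ are defined by
$$\mathsf{Msg}_w=\bigsqcup_{r\in R}\Big(\big(\mathsf{Rig}\sqcap(=\mu(w)\ r\ \top)\big)\sqcup(=L+\mu(w)\ \ r\ \mathsf{Rig})\Big).$$
Write $\equiv_j$ for agreement on all ALCQ-concepts over $\Sigma$ with role depth at most $j$ and numbers at most $2L$. This relation has finitely many classes, each defined by such a concept.

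**Claim.** If $x$ and $x'$ are nodes of trees of the form $\hat{\mathcal I}$ and $x\equiv_{m+2}x'$, then $x$ and $x'$ are interchangeable.

If $x$ satisfies $(\exists R)^j.\mathsf{Msg}_w$ for some $j\leq m$, then so does $x'$. Both then belong to the class $\kappa_j$ listed in $w$.

Otherwise, neither has a messenger within $m$ steps. Suppose that $x$ is not $m$-loose, and take a rigid node of least depth in its subtree. This node must be $x$ itself, since otherwise its parent would be a messenger. As $x$ is not a messenger, it is a leaf. The same holds for $x'$. So either both are leaves with the same label, or both are $m$-loose and $(E_m)$ applies. This proves the claim.

Let $\mathcal S=\{\top\sqsubseteq C\}$, where $C$ defines the union of all $\equiv_{m+3}$-classes realized by nodes of trees of the form $\hat{\mathcal I}$. Condition (b) of (O5) holds since $\hat{\mathcal I}\sim\mathcal I$ and $\hat{\mathcal I}\models\mathcal S$.

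For Condition (a), let the tree $\mathcal M$ be a model of $\mathcal S$. For each node $x$, choose a subtree $\mathcal J_x$ of some $\hat{\mathcal I}$ with $x\equiv_{m+3}\mathcal J_x$. Every $r$-child $y$ of $x$ is $\equiv_{m+2}$-equivalent to an $r$-child $y'$ of the root of $\mathcal J_x$, and conversely. By the claim, any such $y'$ is interchangeable with $\mathcal J_y$. By (O2), $\mathcal J_x$ is therefore interchangeable with the tree whose root has the label of $x$ and whose $r$-children are the trees $\mathcal J_y$, for the $r$-children $y$ of $x$.

Let $\mathcal M_n$ result from $\mathcal M$ by replacing each subtree $y$ at depth $n$ with $\mathcal J_y$. By the previous paragraph and (O2), $\mathcal M_n$ and $\mathcal M_{n+1}$ are interchangeable. Since $\mathcal M_0$ is admissible, all $\mathcal M_n$ are. As $\mathcal M_n\sim^n\mathcal M$, Lemma 3(2) shows that $\mathcal M$ is admissible. ∎

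## E Proofs for Section 6

**Proof of Theorem 13, upper bound.** We use alternating parity tree automata (APTAs). They can be complemented and intersected with linear growth in the number of states, and their emptiness problem is in ExpTime [Wilke, 2001]. They are equivalent to the μ-calculus, which has the finite model property [Kozen, 1988]. So, by unraveling, a non-empty APTA accepts a tree in our sense.

*Step 1: extension sets and categorical types.* Read (S1)–(S3) as the transition function of an APTA with states $\mathsf{TP}$ and trivial acceptance condition. This is the automaton of Lutz and Wolter [2011]. Its runs correspond to type assignments, so from state $t$ it accepts $\mathcal I$ iff $t\in\mathsf{Ext}(\mathcal I)$. Similarly, the bisimulation conditions give an APTA with states $\mathsf{TP}$ that accepts $\mathcal I$ iff $\mathcal I\sim(\mathcal C,t)$, with $\mathcal C$ as in (O4).

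The type $t$ is categorical iff the first language is contained in the second. One emptiness test for each $X\subseteq\mathsf{TP}$ computes the family $\mathcal E$ of extension sets of trees. All these automata have exponential size, so this step takes double exponential time.

*Step 2: small sets of children.* For all $\alpha$ and $Z$, there is a $Z_0\subseteq Z$ of size at most $b=q\cdot|\mathsf{cl}|$ such that $\mathsf{step}(\alpha,Z')=\mathsf{step}(\alpha,Z)$ whenever $Z_0\subseteq Z'\subseteq Z$. For each $t\in\mathsf{step}(\alpha,Z)$, keep witnesses for (S3). For each $t$ that violates (S2), keep one violating pair. Violations of (S1) and (S3) persist in subsets.

*Step 3: loose pairs.* Let $Q_m$ be the set of pairs $(\mathsf{Ext}(\mathcal I_1),\mathsf{Ext}(\mathcal I_2))$ for admissible $m$-loose trees $\mathcal I_1\sim^m\mathcal I_2$. Then $Q_0$ consists of the pairs of non-empty members of $\mathcal E$ that contain no categorical type and determine the same label.

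Pairing up $m$-bisimilar children shows that $Q_{m+1}$ consists of those pairs in $Q_0$ that have the form
$$\big(\mathsf{step}(\alpha,Y_1),\ \mathsf{step}(\alpha,Y_2)\big)$$
for a label $\alpha$ and some $Y\subseteq R\times Q_m$, where $Y_i=\{(r,X_i)\mid(r,(X_1,X_2))\in Y\}$. By Step 2, it suffices to consider $|Y|\leq2b$, and there are only double exponentially many such $Y$.

The sets $Q_m$ decrease, and each determines the next. So they reach their limit $Q_\infty$ after at most $4^q$ steps.

*Step 4: distinguishable pairs.* Let $W$ be the least subset of $\mathcal E^2$ such that

- $W$ contains all pairs with exactly one empty component;
- $W$ contains $(X_1,X_2)$ whenever it contains
$$\big(\mathsf{step}(\alpha,Z\cup\{(r,X_1)\}),\ \mathsf{step}(\alpha,Z\cup\{(r,X_2)\})\big)$$
for some label $\alpha$, some $r\in R$, and some $Z\subseteq R\times\mathcal E$.

By induction on the depth of the hole, two trees fail to be interchangeable iff their extension sets form a pair in $W$. Again $|Z|\leq2b$ suffices, so $W$ can be computed in double exponential time.

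By Theorem 11, an ALCQ-surrogate exists iff $Q_\infty\cap W=\emptyset$. ∎

**Lemma 18.** *If no type is categorical and $\mathcal S$ is an ALCQ-surrogate, then $\mathcal S^\flat$ is a uniform interpolant.*

*Proof.* Let $\mathcal I\models\mathcal S^\flat$. Replace each element with infinitely many copies, and each edge with all edges between the corresponding copies. A copy of $d$ satisfies $C$ iff $d$ satisfies $C^\flat$. The result is thus a model of $\mathcal S$ in which the copies of $d$ are bisimilar to $d$. Hence $\mathcal I$ satisfies all $\Sigma$-consequences of $\mathcal T$.

It remains to show that $\mathcal T\models\mathcal S^\flat$. Let $k$ and $N$ bound the role depth and the numbers in $\mathcal S$, and let $\mathcal I$ be an admissible tree. It has no rigid nodes. By Lemma 17(3), it is $k$-bisimilar to an admissible $k$-saturated tree. By (O5) and Lemma 17(2), it is then $k$-bisimilar to a $k$-saturated model of $\mathcal S$. By Lemma 17(1), the inclusions of $\mathcal S^\flat$ hold at the root of that model, and hence at the root of $\mathcal I$. ∎

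**Proof of Lemma 14.** Let $\mathcal U$ be a uniform $\Sigma$-interpolant of $\mathcal T$. We show that $\mathcal U\cup\{\top\sqsubseteq\exists s.\top\}$ is a uniform $\Sigma^+$-interpolant of $\mathcal T^+$. It is entailed by $\mathcal T^+$.

Let $\mathcal I$ be a tree over $\Sigma^+$ that is a model of it. By (O5), every element of $\mathcal I$ is admissible w.r.t. $\mathcal T$ and $\Sigma$. Apply the construction in the proof of Lemma 3(1) with $\lambda=\mathsf{Ext}$. Let $(d,t)$ inherit $F$ from $d$, add an $s$-edge from $(d,t)$ to $(e,u)$ whenever $(d,e)\in s^{\mathcal I}$, and put $s$-loops on the remaining elements. This gives a model of $\mathcal T^+$ in which $(d,t)$ is $\Sigma^+$-bisimilar to $d$. So $\mathcal I$ satisfies all $\Sigma^+$-consequences of $\mathcal T^+$.

For the converse, we first show that no type of $\mathcal T^+$ is categorical for $\Sigma^+$. Take a model of finite outdegree with an element $d$ of the given type. Add two disjoint copies of it, with $F$ true everywhere in one and nowhere in the other. Redirecting all $s$-edges of $d$ into either copy preserves its type. The two unravelings at $d$ are not bisimilar.

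By Lemma 18, $\mathcal S^\flat$ is therefore a uniform $\Sigma^+$-interpolant of $\mathcal T^+$. Obtain $\mathcal U$ from it by replacing $F$ with $\top$ and, recursively, each $\exists s.C$ with $C$. Then $\mathcal U$ is a TBox over $\Sigma$ of size $O(|\mathcal S|)$.

For an interpretation $\mathcal I$, let $\mathcal I^\circ$ interpret $s$ as the identity and $F$ as the whole domain, and agree with $\mathcal I$ otherwise. Then $\mathcal I\models\mathcal U$ iff $\mathcal I^\circ\models\mathcal S^\flat$. If $\mathcal I\models\mathcal T$, then $\mathcal I^\circ\models\mathcal T^+$, and so $\mathcal I\models\mathcal U$. If $\mathcal I\models\mathcal U$, then $\mathcal I^\circ$, and hence $\mathcal I$, satisfies all $\Sigma$-consequences of $\mathcal T$. Thus $\mathcal U$ is a uniform $\Sigma$-interpolant of $\mathcal T$. ∎
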